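# GLOBAL INNER PRODUCT FREE METHODS FOR SPD SYSTEMS: THE COST OF MATCHING A CONJUGATE GRADIENT POLYNOMIAL

Claude

*Autonomous unpublished manuscript*

In this article, we determine up to constant factors how much communication a linear solver needs if, like the GIPF-CG method of Gu, Liu, Mo and Chi, it exchanges data only between neighboring subdomains. Matrices are symmetric positive definite (SPD) with spectrum in $(0,1]$, arithmetic is exact, and errors are measured in the energy norm. Let $p$ be a nonconstant residual polynomial with all zeros in $(0,1]$, such as a conjugate gradient (CG) polynomial. Consider the methods that, on every such system and partition, do not increase the error and are at least as accurate as $p$. Their least communication radius lies between two absolute constant multiples of

$$\deg p+\frac1{2\pi}\int_0^1\frac{\log^+|p(\lambda)|}{\lambda\sqrt{\lambda(1-\lambda)}}\,d\lambda .$$

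The lower bound holds even if every processor knows the whole matrix. The upper bound is attained for all $p$ at once by one method, in which each subdomain chooses its own polynomial from its own inner products. We also show that the radius needed to match $k$ CG steps on all systems with spectrum in $[1/\kappa,1]$, $\kappa\ge2$, lies between $k\sqrt\kappa/5$ and $15k\sqrt\kappa$.

*Keywords*: Linear systems; Conjugate gradient method; Inner product; Global communication; Lower bound; Beurling–Malliavin theorem

*AMS Subject Classifications*: 65F10; 65Y05; 41A17

## 1 SOME DEFINITIONS AND ESTIMATES

The MSD-CG method of Ref. [6] keeps one search direction in each subdomain and obtains its coefficients from small linear systems. The GIPF-CG method treats these systems by a few Jacobi sweeps, so that only neighboring processors communicate. Ref. [7] gives the steepest descent bound for the first method (Theorem 2.2) and convergence without an explicit rate for the second (Theorem 2.3). Its experiments show GIPF-CG running only slightly slower than CG. We ask how far these estimates can be improved by any method with the same communication pattern.

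The $s$-step and enlarged CG methods [3, 5] and regularized extrapolation [16] still use global reductions. The Chebyshev iteration avoids them but needs a lower bound for the spectrum [8]. Componentwise extrapolation is local [10], but we know of no error bound for it of the kind proved here. The classical lower bounds [4, 13] and the bounds based on the speed at which information travels [14, 15] do not separate CG from local methods, since they limit both. Our method adapts the filtering idea of Juditsky and Nemirovski [9] and uses the smoother of Lottes [12].

We solve $Ax=b$ and write $x^*=A^{-1}b$. The unknowns are partitioned into $L$ subdomains, with coordinate projections $T_1,\dots,T_L$. Subdomains $l\ne l'$ are neighbors if $T_lAT_{l'}\neq0$, and distances are taken in the resulting graph.

*Basic assumption* $A$ is SPD with spectrum in $(0,1]$, and the initial guess is zero.

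The bound $\lambda_{\max}(A)\le1$ can be enforced locally by symmetric scaling with the absolute row sums. Our estimates then refer to the scaled matrix.

DEFINITION 1.1 *A method with output $x$ has reach $R\ge1$ if, for every fixed matrix and partition, each $T_lx$ depends only on those $T_{l'}b$ for which $l'$ is at distance less than $R$ from $l$.*

A method that uses $R-1$ rounds of exchange between neighbors has reach $R$. Thus $R$ Chebyshev steps have reach $R$, and $k$ GIPF-CG steps with $\nu\ge1$ inner sweeps have reach $O(k\nu)$. The definition does not restrict message length, local work or knowledge of $A$.

DEFINITION 1.2 *Let $E\subseteq(0,1]$ and $w:E\to[0,\infty]$. A method satisfies the estimate $w$ on $E$ if*

$$\|x^*-x\|_A\le\|w(A)x^*\|_A$$

*for every SPD matrix with spectrum in $E$, every partition and every $b$. Here $\infty\cdot0=0$. If $E$ is not mentioned, then $E=(0,1]$.*

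Throughout, $K$ is a positive integer. The constant estimate $K$ says that the error is never amplified by more than the factor $K$. Let

$$\mathcal P_k=\{p\text{ real polynomial}:\deg p\le k,\ p(0)=1\},\qquad \mathcal B_k=\{p\in\mathcal P_k:|p|\le1\text{ on }[0,1]\}.$$

With $k$ steps, CG satisfies the estimate $|p|$ for every $p\in\mathcal P_k$. Section 2 gives a method of reach $9k$ that does so for every $p\in\mathcal B_k$. Section 3 shows that, up to constants, no local method that keeps the error from increasing satisfies better estimates. Section 4 derives the cost formula of the abstract, and Section 5 treats examples.

For $\lambda=\sin^2t$, define polynomials of degree $j$ by

$$\chi_j(\lambda)=\cos2jt,\qquad \phi_j(\lambda)=\frac{\sin(2j+1)t}{\sin t},\qquad s_j=\frac{\phi_j}{2j+1}.$$

On $[0,1]$ we have $\lambda\phi_j^2\le1$ and $|\phi_j|\le2j+1$. Hence $s_j\in\mathcal B_j$. We use Markov's inequality in the form $\max_{[0,1]}|h'|\le2(\deg h)^2\max_{[0,1]}|h|$.

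LEMMA 1.1 [12] *Let $m\ge1$ and $\Gamma=\frac43m(m+1)$. Then $s_m(\lambda)^2\le1/(1+\Gamma\lambda)$ on $[0,1]$.*

*Proof* Put $\rho=2m+1$. The zeros of $s_m$ are $\zeta_i=\sin^2(i\pi/\rho)$, $1\le i\le m$, and

$$\sum_i\zeta_i^{-1}=-s_m'(0)=\frac{\rho^2-1}6=\frac\Gamma2 .$$

For $0\le\lambda<\zeta_1$ we get $s_m^{-2}=\prod_i(1-\lambda/\zeta_i)^{-2}\ge e^{\Gamma\lambda}\ge1+\Gamma\lambda$. For $\lambda\ge\zeta_1\ge4/\rho^2$ we use $s_m^2\le1/(\rho^2\lambda)$ and $\rho^2\lambda\ge1+\frac34\rho^2\lambda\ge1+\Gamma\lambda$. ■

LEMMA 1.2 *Let $h\in\mathcal P_N$ satisfy $|h|\le M$ on $[0,1]$. If $m\ge\sqrt3MN$, then $hs_m\in\mathcal B_{N+m}$.*

*Proof* Markov's inequality gives $|2hh'|\le4M^2N^2\le\Gamma$. Hence $h^2\le1+\Gamma\lambda$, and Lemma 1.1 applies. ■

For $p\in\mathcal P_k$, $k\ge1$, write

$$\hat p(\lambda)=\frac{1-p(\lambda)}\lambda=\sum_{j=0}^{k-1}c_j(p)\phi_j(\lambda).$$

The map $p\mapsto c(p)$ is an affine bijection of $\mathcal P_k$ onto $\mathbb R^k$.

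LEMMA 1.3 *If $p\in\mathcal B_k$, then $\|c(p)\|^2\le7k$.*

*Proof* The functions $\sin(2j+1)t$ are orthonormal for the measure $\frac4\pi dt$ on $[0,\pi/2]$. Markov's inequality gives $|1-p|\le\min(2k^2\lambda,2)$. Therefore

$$\|c(p)\|^2=\frac4\pi\int_0^{\pi/2}\frac{(1-p(\sin^2t))^2}{\sin^2t}\,dt\le\frac4\pi\left(4k^4\int_0^{1/k}t^2dt+4\cot\frac1k\right)\le\frac{64k}{3\pi}<7k.\qquad■$$

## 2 CONVERGENCE OF THE LOCAL FILTERING METHOD

In this section, we define the local filtering method LF$(k,m)$ for $k\ge1$, $m\ge0$, and estimate its error. For each subdomain, put

$$N_l(q)^2=\sum_{j=0}^{k-1}\|T_l\phi_j(A)q(A)b\|^2,\qquad q\in\mathcal P_k .$$

*The LF$(k,m)$ method*

1. Compute $y^j=\chi_j(A)b$ for $0\le j\le2k-1$ from $y^0=b$, $y^1=(I-2A)b$ and $y^{j+1}=2(I-2A)y^j-y^{j-1}$.

2. On each subdomain, choose $q_l\in\mathcal P_k$ that minimizes $N_l(q)$ subject to $\|c(q)\|^2\le7k$. If there are several minimizers, take the one with the least $\|c(q)\|$. Set $T_lz^0=T_l\hat q_l(A)b$.

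3. With $z^{-1}=z^0$, compute for $j=0,\dots,m-1$
$$z^{j+1}=z^j+\frac{2j-1}{2j+3}(z^j-z^{j-1})+\frac{8j+4}{2j+3}(b-Az^j),$$
and return $x=z^m$.

Since $\phi_j=\chi_0+2\sum_{i=1}^j\chi_i$ and $2\lambda\phi_i\phi_j=\chi_{|i-j|}-\chi_{i+j+1}$, Step 2 involves only the local vectors $T_ly^j$. It is a least squares problem with $k$ unknowns over a ball, and it needs no communication. The method therefore uses $2k+m-1$ products with $A$ and has reach $2k+m$.

Step 3 is the iteration of Ref. [12]. The recurrence $\phi_{j+1}=(2-4\lambda)\phi_j-\phi_{j-1}$, with $\phi_{-1}=-1$, gives

$$x^*-x=s_m(A)(x^*-z^0).\tag{1}$$

Different subdomains may choose very different polynomials. The next lemma shows that their pieces nevertheless fit together. Its commutation argument comes from adaptive filtering [9].

LEMMA 2.1 *Suppose the basic assumption holds, and let $p\in\mathcal B_k$. Put $v=p(A)x^*$ and $d=\hat p(A)b-z^0$. Let $v_i$ be the coordinates of $v$ in an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_i$. Then*

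$$\|d\|^2\le28k\sum_i\lambda_i\gamma(\lambda_i)v_i^2,\qquad\text{where }\ \gamma(\lambda)=\lambda\sum_{j<k}\phi_j(\lambda)^2\le\min\left(k,\tfrac43k^3\lambda\right).\tag{2}$$

*Proof* Substituting $p=1-\lambda\hat p$ and $q_l=1-\lambda\hat q_l$ shows that $\hat p-\hat q_l=\hat p\,q_l-\hat q_l\,p$. Hence

$$T_ld=\sum_{j<k}c_j(p)\,T_l\phi_j(A)q_l(A)b-\sum_{j<k}c_j(q_l)\,T_l\phi_j(A)p(A)b .$$

By Lemma 1.3, $p$ is feasible in Step 2, so $N_l(q_l)\le N_l(p)$. The Cauchy–Schwarz inequality gives

$$\|T_ld\|\le\sqrt{7k}\,\big(N_l(q_l)+N_l(p)\big)\le2\sqrt{7k}\,N_l(p).$$

Square and sum over $l$. Since $p(A)b=Av$,

$$\|d\|^2\le28k\sum_{j<k}\|\phi_j(A)Av\|^2=28k\sum_i\lambda_i\gamma(\lambda_i)v_i^2 .$$

The bounds on $\gamma$ follow from $\lambda\phi_j^2\le1$ and $\sum_{j<k}(2j+1)^2\le\frac43k^3$. ■

THEOREM 2.1 *Under the basic assumption and for every partition, the output of LF$(k,m)$ satisfies*

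$$\|x^*-x\|_A\le\left(1+\frac{6k}{2m+1}\right)\min_{p\in\mathcal B_k}\|p(A)x^*\|_A.\tag{3}$$

*If $m\ge7k$, then*

$$\|x^*-x\|_A\le\min_{p\in\mathcal B_k}\|p(A)x^*\|_A.\tag{4}$$

*Proof* Fix $p\in\mathcal B_k$ and use the notation of Lemma 2.1. Since $x^*-z^0=v+d$, Eq. (1) shows that the error is $s_m(A)(v+d)$. By Eq. (2),

$$\|s_m(A)d\|_A\le\frac{\|d\|}{2m+1}\le\frac{\sqrt{28}\,k}{2m+1}\|v\|_A .$$

Together with $\|s_m(A)v\|_A\le\|v\|_A$, this proves Eq. (3).

Now let $m\ge7k$, so that $\Gamma\ge65k^2$. We use the inequality

$$\frac{(v_i+d_i)^2}{\alpha+\beta}\le\frac{v_i^2}\alpha+\frac{d_i^2}\beta,\qquad\alpha=1+\frac{\Gamma\lambda_i}2,\quad\beta=\frac{\Gamma\lambda_i}2,$$

where $d_i$ are the coordinates of $d$ in the eigenbasis. With Lemma 1.1 and Eq. (2), it gives

$$\|x^*-x\|_A^2\le\sum_i\frac{2\lambda_iv_i^2}{2+\Gamma\lambda_i}+\frac2\Gamma\|d\|^2\le\sum_i\lambda_iv_i^2\left[\frac2{2+\Gamma\lambda_i}+\frac{56k\gamma(\lambda_i)}\Gamma\right].$$

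The bracket is at most 1 exactly when

$$\frac{56k\gamma(\lambda_i)}\Gamma+\frac{112k\gamma(\lambda_i)}{\Gamma^2\lambda_i}\le1 .$$

By Eq. (2), the left side is at most $56/65+150/65^2<1$. This proves Eq. (4). ■

*Remark* Eq. (4) is the minimization property of CG with $\mathcal B_k$ in place of $\mathcal P_k$. Taking $p=1$ shows that LF$(k,7k)$ never increases the error. Unlike GIPF-CG, the method is not a short recurrence. A subdomain with $n_l$ unknowns stores $O(k)$ vectors, spends $O(k^2n_l)$ operations on their Gram matrix, and solves one dense problem of order $k$.

## 3 OPTIMALITY OF THE LOCAL FILTERING METHOD

We now turn to arbitrary local methods, which may be nonlinear. The main point is that any two estimates satisfied by such a method are also satisfied, up to a factor $\sqrt2$, by a single polynomial.

THEOREM 3.1 *Let $E\subseteq(0,1]$. If a method of reach $R$ satisfies the estimates $w_1$ and $w_2$ on $E$, then there is $f\in\mathcal P_R$ such that*

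$$|f(\lambda)|\le\sqrt2\min\big(w_1(\lambda),w_2(\lambda)\big),\qquad\lambda\in E.\tag{5}$$

*Proof* Put $w=\min(w_1,w_2)$ and $E'=\{\lambda\in E:w(\lambda)<\infty\}$. If $E'$ has at most $R$ points, take $f$ vanishing on $E'$.

Otherwise, consider the sets $\{f\in\mathcal P_R:|f(\lambda)|\le\sqrt2w(\lambda)\}$ for $\lambda\in E'$. They are closed and convex in an affine space of dimension $R$, and any $R$ of them with distinct $\lambda$ have a compact intersection. By Helly's theorem and compactness, it suffices to satisfy Eq. (5) at $R+1$ given distinct points $\lambda_0,\dots,\lambda_R\in E'$.

Let $\ell_i$ be the Lagrange weights for evaluation at zero, so that

$$g(0)=\sum_i\ell_ig(\lambda_i)\qquad(\deg g\le R),$$

and put $S=\sum_i|\ell_i|w(\lambda_i)$. If $S\ge1/\sqrt2$, the polynomial with the values $\operatorname{sign}(\ell_i)w(\lambda_i)/S$ at the points $\lambda_i$ has the required properties. It remains to prove $S\ge1/\sqrt2$.

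Choose $\sigma_i>0$ with $\sum_i\lambda_i\sigma_i=1$. The Lanczos process yields an irreducible symmetric tridiagonal matrix $A$ of order $R+1$ with eigenvalues $\lambda_i$, whose orthonormal eigenvectors $\psi_i$ have first components $\sqrt{\lambda_i\sigma_i}$. Let each unknown be a subdomain, and denote the coordinate vectors by $\delta_1,\dots,\delta_{R+1}$. Put

$$u=\sum_i\frac{\ell_i}{\sqrt{\lambda_i\sigma_i}}\,\psi_i .$$

Then $(\delta_1,g(A)u)=g(0)$ whenever $\deg g\le R$. In particular, $(\delta_1,u)=1$, and $Au$ is orthogonal to

$$\operatorname{span}\{A^j\delta_1:0\le j<R\}=\operatorname{span}\{\delta_1,\dots,\delta_R\}.$$

Write $u=u'+u''$, where $u'$ contains the terms with $w_1(\lambda_i)\le w_2(\lambda_i)$ and $u''$ the others. The right-hand sides $Au'$ and $-Au''$ agree in their first $R$ components. Since the method has reach $R$, its two outputs have the same first component. The exact solutions are $u'$ and $-u''$, so the two errors $e'$ and $e''$ satisfy

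$$(\delta_1,e'-e'')=(\delta_1,u)=1 .$$

As $(\delta_1,A^{-1}\delta_1)=\sum_i\sigma_i$, the Cauchy–Schwarz inequality gives

$$1\le\Big(\sum_i\sigma_i\Big)\|e'-e''\|_A^2\le2\Big(\sum_i\sigma_i\Big)\big(\|e'\|_A^2+\|e''\|_A^2\big).\tag{6}$$

Apply the estimate $w_1$ to the first system and $w_2$ to the second. This yields

$$1\le2\Big(\sum_i\sigma_i\Big)\sum_i\frac{\ell_i^2w(\lambda_i)^2}{\sigma_i}.$$

Finally, take $\sigma_i$ proportional to $|\ell_i|w(\lambda_i)+\varepsilon$. Then $1\le2\big(S+(R+1)\varepsilon\big)S$, and we let $\varepsilon\to0$. ■

*Remark* Tridiagonal matrices with prescribed spectral data are the classical worst cases for Krylov methods [4, 13]. The additional step here is to split one vector between two estimates. Both systems have the same matrix, so knowledge of $A$ does not help. Eq. (6) holds for each value of a random seed, so the theorem also covers randomized methods with mean square estimates.

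The subdomains may be enlarged by adding decoupled unknowns with zero right-hand side. The example does need a chain of $R+1$ subdomains. This is unavoidable, because a method whose reach exceeds the diameter of the graph can collect all of $b$.

THEOREM 3.2 *Suppose a method of reach $R$ satisfies the constant estimate $K$. Then for every estimate $w$ that it satisfies, LF$(4KR,28KR)$ satisfies the estimate $\sqrt2w$. The latter method has reach $36KR$.*

*Proof* Theorem 3.1 gives $f\in\mathcal P_R$ with $|f|\le\sqrt2\min(K,w)$ on $(0,1]$. Since $3>\sqrt6$, Lemma 1.2 shows that $fs_{3KR}\in\mathcal B_{4KR}$. Moreover, $|fs_{3KR}|\le|f|\le\sqrt2w$. Now apply Eq. (4). ■

The number $2k$ in Step 1 of the method is also the best possible.

COROLLARY 3.1 *A method of reach $R$ that satisfies the estimates $K|p|$ for all $p\in\mathcal B_k$, with some finite $K$, exists if and only if $R\ge2k$.*

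*Proof* By Eq. (3), LF$(k,0)$ is such a method. Conversely, apply Theorem 3.1 to $K|1-\lambda|^k$ and $K|1-2\lambda|^k$. The nonzero polynomial $f$ has zeros of order at least $k$ at both $1$ and $1/2$. Hence $R\ge2k$. ■

## 4 THE COST OF A RESIDUAL POLYNOMIAL

CG polynomials need not belong to $\mathcal B_k$, since they can be very large where $b$ has little spectral weight. In this section, we find the exact order of the reach needed to match them. Let

$$p(\lambda)=\prod_{j=1}^k\Big(1-\frac\lambda{\theta_j}\Big),\qquad k\ge1,\quad\theta_j\in(0,1].\tag{7}$$

Every nonconstant CG polynomial has this form, with the Ritz values as its zeros. Put $P(t)=p(\sin^2t)$ and $\omega(t)=\log^+|P(t)|$, and define

$$J(p)=\frac1{2\pi}\int_0^1\frac{\log^+|p(\lambda)|}{\lambda\sqrt{\lambda(1-\lambda)}}\,d\lambda=\frac1{2\pi}\int_{\mathbb R}\frac{\omega(t)}{t^2}\,dt,\qquad D(p)=k+J(p).$$

The two integrals agree because $\omega$ is even and $\pi$-periodic and $\sum_{j\in\mathbb Z}(t+j\pi)^{-2}=\sin^{-2}t$. They are finite because $\omega$ vanishes near zero.

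If $g\in\mathcal P_N$ and $G(t)=g(\sin^2t)$, then $e^{2iNz}G(z)$ is bounded in the upper half-plane. The Poisson inequality for this function reads

$$\log|G(iy)|\le2Ny+\frac y\pi\int_{\mathbb R}\frac{\log|G(t)|}{t^2+y^2}\,dt,\qquad y>0.\tag{8}$$

THEOREM 4.1 *Let $p$ be as in Eq. (7). If a method of reach $R$ satisfies the estimates $K$ and $K|p|$, then*

$$R\ge\frac{D(p)}{4K}.$$

*Proof* Theorem 3.1 gives $f\in\mathcal P_R$ with $|f|\le\sqrt2K\min(1,|p|)$ on $(0,1]$. All zeros of $p$ lie in this interval, so $p$ divides $f$. Both $f$ and $f/p$ are bounded by $\sqrt2K$ on $[0,1]$.

Put $g=s_{3KR}f/p$ and $N=R-k+3KR$, so that $g\in\mathcal P_N$. By Lemma 1.2, $|g|\le1$ and $|pg|\le1$ on $[0,1]$. In other words, $\log|G|\le-\omega$ on $\mathbb R$. Eq. (8) gives

$$\frac{\log|G(iy)|}y\le2N-\frac1\pi\int_{\mathbb R}\frac{\omega(t)}{t^2+y^2}\,dt .$$

As $y\to0$, the left side tends to zero, because $G$ is even and $G(0)=1$. By monotone convergence, $J(p)\le N$. Hence $D(p)\le R+3KR\le4KR$. ■

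For the converse we use the multiplier theorem of Beurling and Malliavin.

LEMMA 4.1 [2, 11] *Let $\Psi$ be an entire function of exponential type with $\int_{\mathbb R}\log^+|\Psi(t)|\,(1+t^2)^{-1}dt<\infty$. For every $\tau>0$ there is an entire function $F\not\equiv0$ of exponential type at most $\tau$ such that $F$ and $F\Psi$ are bounded on $\mathbb R$.*

We need constants that do not depend on the function. Quantitative arguments can be found in Ref. [11], but the following form follows directly from Lemma 4.1. Let $\mathcal W$ be the class of entire functions $\Phi$ such that

$$\Phi\ge1\text{ on }\mathbb R,\qquad|\Phi(z)-1|\le e^{|z|}-1\text{ on }\mathbb C,\qquad\int_{\mathbb R}\frac{\log\Phi(t)}{t^2}\,dt\le8 .$$

LEMMA 4.2 *There is an absolute constant $C_0$ with the following property. For every $\Phi\in\mathcal W$ there is an entire function $F$ of exponential type at most $C_0$ with $F(0)=1$ and $|F|\Phi\le C_0$ on $\mathbb R$.*

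*Proof* Suppose not. For each $j\ge1$, choose $\Phi_j\in\mathcal W$ for which the assertion fails with $C_0=2^j$. The product

$$\Psi(z)=\prod_{j\ge1}\Phi_j(2^{-j}z)$$

converges locally uniformly and satisfies

$$|\Psi(z)|\le e^{|z|},\qquad\int_{\mathbb R}\frac{\log\Psi(t)}{t^2}\,dt\le8\sum_{j\ge1}2^{-j}=8 .$$

Lemma 4.1 gives $F\not\equiv0$ of type at most 1 with $F\Psi$ bounded on $\mathbb R$. After dividing $F$ by a power of $z$ and a constant, we have $F(0)=1$ and $|F|\Psi\le C'$ on $\mathbb R$ for some $C'$.

Take $j$ with $2^j\ge C'$. The function $F(2^jz)$ has type at most $2^j$. Since every factor of $\Psi$ is at least 1 on $\mathbb R$,

$$|F(2^jt)|\Phi_j(t)\le|F(2^jt)|\Psi(2^jt)\le2^j .$$

This contradicts the choice of $\Phi_j$. ■

THEOREM 4.2 *There is an absolute constant $C$ such that LF$(N,7N)$, which has reach $9N$, satisfies the estimate $1$ and the estimates $|p|$ for all $p$ of the form (7) with $CD(p)\le N$.*

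*Proof* By Eq. (4), it suffices to find a polynomial $f$ of degree at most $CD(p)$ with $f(0)=1$ and $|f|\le\min(1,|p|)$ on $[0,1]$. Write $D=D(p)$ and $a=2D$.

First we bound $P$ in the complex plane. Eq. (8) applied to $p$ gives

$$\log P(iy)\le2ky+2J(p)y=ay .$$

The polynomial $p(-\lambda)$ has nonnegative coefficients, and $|\sin z|\le\sinh|z|$. Therefore

$$|P(z)-1|\le p(-\sinh^2|z|)-1=P(i|z|)-1\le e^{a|z|}-1.\tag{9}$$

Let $\Phi=1+(1-P)^2$. This function is even and $\pi$-periodic, and $\max(1,|P|)\le2\Phi$ on $\mathbb R$. For $|t|\le1/a$, Eq. (9) gives $\log\Phi(t)\le(e-1)^2a^2t^2$. For all real $t$ we have $\log\Phi\le\log5+2\omega$. Hence

$$\int_{\mathbb R}\frac{\log\Phi(t)}{t^2}\,dt\le2(e-1)^2a+2a\log5+4\pi J(p)\le16a .$$

Eq. (9) also gives $|\Phi(z)-1|\le e^{2a|z|}-1$. Thus $\Phi(z/(2a))$ belongs to $\mathcal W$. By Lemma 4.2 and rescaling, there is an entire function $F$ of type at most $4C_0D$ with $F(0)=1$ and $|F|\Phi\le C_0$ on $\mathbb R$.

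Next we make $F$ periodic by Levitan's device. Put

$$H(t)=F(t)\Big(\frac{\sin t}t\Big)^2,\qquad G(t)=\sum_{j\in\mathbb Z}H(t+j\pi).$$

The function $H$ is integrable and of type at most $4C_0D+2$. By the Paley–Wiener theorem, its Fourier transform vanishes outside $[-4C_0D-2,\,4C_0D+2]$. So $G$ is a trigonometric polynomial in $2t$ of degree at most $2C_0D+1$.

We have $G(0)=1$, because $H(j\pi)=0$ for $j\ne0$. The periodicity of $\Phi$ gives

$$|G(t)|\Phi(t)\le C_0\sum_{j\in\mathbb Z}\frac{\sin^2(t+j\pi)}{(t+j\pi)^2}=C_0 .$$

The real part of $\frac12(G(t)+G(-t))$ obeys the same bound and has the form $g(\sin^2t)$. Here $g$ is a polynomial with

$$g(0)=1,\qquad\deg g\le2C_0D+1,\qquad|g|\max(1,|p|)\le2C_0\ \text{ on }[0,1].$$

Finally, let $N_0=k+\deg g\le(2C_0+2)D$ and $m=\lceil2\sqrt3\,C_0N_0\rceil$. Lemma 1.2 gives $|gs_m|\le1$ and $|pgs_m|\le1$ on $[0,1]$. The polynomial $f=pgs_m$ has degree $N_0+m\le CD$ and has the required properties. ■

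*Remark* Theorems 4.1 and 4.2 show that $D(p)$ is the exact order of the least reach of a method that satisfies both $1$ and $|p|$. With global inner products, $k$ steps suffice. So the logarithmic integral $J(p)$ measures what is lost by giving them up. It is zero for the Chebyshev residual polynomials of an interval $[\mu,1]$, and of order $k\theta^{-1/2}$ for $(1-\lambda/\theta)^k$ with small $\theta$. The proof of Lemma 4.2 gives no numerical value for $C$, but the method itself does not use this constant.

## 5 COMPARISON WITH THE CG METHOD

In the following examples, an elementary construction replaces Theorem 4.2 and gives explicit constants.

LEMMA 5.1 *For every $\theta\in(0,1]$ there is $f_\theta\in\mathcal B_d$, with $d\le\pi/(2\sqrt\theta)$, such that $|f_\theta(\lambda)|\le|1-\lambda/\theta|$ on $[0,1]$.*

*Proof* Put $\alpha=\arcsin\sqrt\theta$ and $d=\lceil\pi/(4\alpha)\rceil$. Since $\pi/(4\alpha)\ge\frac12$, we have $d\le\pi/(2\alpha)\le\pi/(2\sqrt\theta)$. The smallest zero of $\chi_d$ is $\zeta=\sin^2(\pi/(4d))\le\theta$. Hence $f_\theta(\lambda)=\chi_d(\zeta\lambda/\theta)$ belongs to $\mathcal B_d$, and its zeros are real with the smallest equal to $\theta$.

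For $0\le\lambda\le2\theta$, each linear factor $1-\lambda/\zeta'$ of $f_\theta$ has modulus at most 1, which gives the bound. For $2\theta\le\lambda\le1$, we have $|f_\theta|\le1\le|1-\lambda/\theta|$. ■

THEOREM 5.1 *Let $\kappa\ge2$ and $k\ge1$. Let $R$ be the least reach of a method whose error is at most $K$ times that of $k$ CG steps, for all SPD matrices with spectrum in $[1/\kappa,1]$, all partitions and all $b$. Then*

$$\frac{k\sqrt\kappa}{5K^{1/(2k)}}\le R\le15k\sqrt\kappa .$$

*Proof* Put $\mu=1/\kappa$. The Ritz values $\theta_j$ are at least $\mu$. By Lemma 5.1, $\prod_jf_{\theta_j}$ belongs to $\mathcal B_N$ with $N=\lfloor\frac\pi2k\sqrt\kappa\rfloor$, and its modulus on $[0,1]$ is at most that of the CG polynomial. By Eq. (4), LF$(N,7N)$ is at least as accurate as $k$ CG steps. Its reach is $9N\le15k\sqrt\kappa$.

Conversely, any method as in the statement satisfies the estimates $K$ and $K|1-\lambda/\mu|^k$ on $[\mu,1]$. Theorem 3.1 gives $f\in\mathcal P_R$ that is bounded by $M=\sqrt2K$ on $[\mu,1]$ and has a zero of order at least $k$ at $\mu$.

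Let $r=e^2M^{1/k}\mu$. On the circle $|\lambda|=r$, Bernstein's growth lemma gives $|f(\lambda)|\le Me^{R\xi}$, where $\xi\ge0$ is defined by

$$\cosh\xi=\frac{|\lambda-\mu|+|\lambda-1|}{1-\mu}\le1+\frac{2(r+\mu)}{1-\mu}.$$

Since $\cosh\xi\ge1+\xi^2/2$ and $\mu\le\frac12$,

$$\xi\le2\sqrt{2(r+\mu)}\le10K^{1/(2k)}\sqrt\mu .$$

Jensen's formula and $f(0)=1$ now yield

$$2k+\log M=k\log\frac r\mu\le\log M+10RK^{1/(2k)}\sqrt\mu ,$$

which is the lower bound. ■

So CG cannot be followed step for step on all systems. Its usual convergence bounds, however, are retained up to a constant factor in the number of steps.

THEOREM 5.2 *Suppose the basic assumption holds. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, and let $x$ be the output of LF$(k,7k)$. Then*

$$\|x^*-x\|_A\le2\left(\frac{1-\sqrt{\lambda_1}}{1+\sqrt{\lambda_1}}\right)^k\|x^*\|_A.\tag{10}$$

*If moreover $\lambda_j\ge j\eta^2$ for all $j$ and some $\eta>0$, then*

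$$\|x^*-x\|_A\le2\exp\left(-\frac{k^2\eta^2}{2\pi}\right)\|x^*\|_A.\tag{11}$$

*Proof* The Chebyshev residual polynomial of degree $j$ for $[\mu,1]$ belongs to $\mathcal B_j$; for $\mu=1$ we take it to be $(1-\lambda)^j$. On $[\mu,1]$ its modulus is at most

$$2\left(\frac{1-\sqrt\mu}{1+\sqrt\mu}\right)^j\le2e^{-2j\sqrt\mu}.$$

With Eq. (4), this gives Eq. (10).

For Eq. (11), let $\nu=\min\big(n,\lfloor(k\eta/(2\pi))^2\rfloor\big)$. The product $\prod_{j\le\nu}f_{\lambda_j}$ is bounded by 1 on $[0,1]$ and vanishes at $\lambda_1,\dots,\lambda_\nu$. Its degree is at most

$$\sum_{j\le\nu}\frac\pi{2\eta\sqrt j}\le\frac{\pi\sqrt\nu}\eta\le\frac k2 .$$

If $\nu=n$, the error is zero. Otherwise $\sqrt{\lambda_{\nu+1}}\ge k\eta^2/(2\pi)$. We then multiply the product by the Chebyshev residual polynomial of degree $\lceil k/2\rceil$ for $[\lambda_{\nu+1},1]$ and apply Eq. (4). ■

Consider Model 1 of Ref. [7] with the five point scheme and mesh size $h$. When the diagonal is scaled to $1/2$, the eigenvalues are

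$$\frac12\left(\sin^2\frac{i\pi h}2+\sin^2\frac{j\pi h}2\right)\ge\frac{h^2}2(i^2+j^2),\qquad1\le i,j<\frac1h .$$

At most $\pi\rho^2/4$ pairs of positive integers satisfy $i^2+j^2\le\rho^2$. We may therefore take $\eta^2=2h^2/\pi$, and the factor in Eq. (11) becomes $2\exp(-k^2h^2/\pi^2)$.

For any partition, a relative error $\varepsilon\le\frac12$ is thus reached in $O\big(h^{-1}\sqrt{\log(1/\varepsilon)}\big)$ rounds of neighbor communication. This is superlinear convergence of the kind known for CG [1]. The steepest descent bound of Ref. [7] guarantees the same accuracy after $O\big(h^{-2}\log(1/\varepsilon)\big)$ steps.

## 6 CONCLUSION

For SPD systems with spectrum in $(0,1]$, the steepest descent estimate of Ref. [7] is far from what the communication pattern of GIPF-CG allows. With reach $9k$, the local filtering method is as accurate as the best residual polynomial of degree $k$ that is bounded by 1 on $[0,1]$. It needs no global inner product and no lower bound for the spectrum.

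Up to constants, this is also the limit for local methods that never increase the error. Any estimate satisfied by such a method is satisfied by local filtering, with a factor $\sqrt2$ in the error and 36 in the reach. A polynomial $p$ of CG type costs a reach of order $\deg p+J(p)$.

The lower bounds concern estimates that hold for all matrices with spectrum in the stated set and for arbitrarily many subdomains. They do not exclude faster methods for a restricted family of matrices. We have not tested the method numerically or analyzed rounding errors. It remains open whether Eq. (4) can be attained with reach $O(k)$ by a short recurrence such as that of GIPF-CG.
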